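# On the confidence level at which Average Value-at-Risk and Value-at-Risk are equivalent in non-concave optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Stadje and Zhang showed that a company maximizing the expected utility of its surplus can choose the same terminal wealth under an Average Value-at-Risk (AVaR) constraint as under a Value-at-Risk (VaR) constraint. We ask at which confidence level this happens. For a general utility function in a complete market, we find the exact range of initial wealth on which AVaR at tail probability $\alpha$ is equivalent to VaR at some tail probability $p$, and we determine $p$. It increases strictly with the initial wealth. Under the usual solvency test, a better capitalized company in this range therefore defaults more often. Under the same test, $\alpha/p$ exceeds the ratio of assets to equity, and this bound is sharp. As $\alpha\to0$, the ratio $\alpha/p$ diverges, and we identify its rate. If the required level differs from the debt, the equivalence at high confidence extends, under mild assumptions, to every spectral risk measure with a bounded spectrum.

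**Keywords:** Average Value-at-Risk, Value-at-Risk, Spectral risk measures, Non-concave optimization, Equivalent confidence level

## 1 Introduction

A standard way to assess a risk-based regulation is to add it as a constraint to an expected utility problem. For concave utility functions, Basak and Shapiro [2] do this for VaR, and Wei [16, 17] for weighted VaR and AVaR. In these models, different risk measures produce different wealth in the worst states.

A second line of work considers utility functions made non-concave by option payoffs or limited liability [4]. Such problems have been solved under a VaR constraint [6, 12, 13]. Chen, Stadje and Zhang [5] consider a company that values only its surplus over the debt. They find that VaR, AVaR and two shortfall constraints can induce the *same* optimal wealth. For AVaR, their conclusion requires an implicit threshold $L^*$ to lie below the tangent point of the utility function, and they leave $L^*$ undetermined. Zhang [18] derives analytical solutions under AVaR by quantile formulation, finds three types of strategy, and computes the fair return on the debt.

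In this work, we ask: **if AVaR at tail probability $\alpha$ is equivalent to VaR at tail probability $p$, what is $p$?** The regulatory meaning of the equivalence depends on the answer. The Basel market risk rules replaced VaR at 99% by AVaR at 97.5%, a ratio $\alpha/p=2.5$. Li and Wang [11] study this ratio for a *fixed* loss distribution, where it has a finite limit for the usual tails. A surplus-driven company, however, chooses its distribution in response to the rule. We obtain four results.

1. The equivalence holds exactly up to an explicit initial wealth. A barely binding AVaR constraint is not equivalent to any VaR constraint (Proposition 2).
2. On the range of equivalence, $p$ increases strictly with the initial wealth. If the required level is sufficiently below the debt, $p$ has a jump, at which the optimal wealth is not unique (Proposition 3).
3. If the required level is at least the debt, we find all values that $p$ can take as the utility function varies. When the two are equal, $\alpha/p$ always exceeds the company's leverage (Proposition 4).
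4. At high confidence, $p/\alpha\to0$. The rate depends on whether the required level equals the debt. If it does not, every bounded spectral risk measure becomes exactly equivalent to VaR, under mild assumptions (Propositions 5 and 6).

The possible shapes of the optimal wealth under AVaR are known from [5, 18]. To our knowledge, the four results above are new.

The difficulty is that the problem is not concave in the threshold. Lagrangian duality can fail when a non-concave utility is combined with weights on quantiles [3]. We start, as [5] does, from the threshold representation of AVaR [7, 14]. We then study the least cost of reaching a given utility with a given threshold. This cost has decreasing differences, so the comparison argument of Topkis [15] applies, and it is convex between the debt and the tangent point. For spectral risk measures we decompose a quantile function into digital payoffs, as He, Jin and Zhou [8] do for a linear objective.

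Section 2 describes the model, and Section 3 recalls the known solutions. Section 4 determines the equivalent VaR constraint, and Section 5 treats high confidence levels. Section 6 concludes. The proofs are in the appendices.

## 2 The model

### 2.1 The financial market

The market is complete and interest rates are deterministic. All amounts are expressed in money at the horizon. The state price density $\xi>0$ thus satisfies $\mathbb E[\xi]=1$, and $d\mathbb Q=\xi\,d\mathbb P$. A terminal wealth $X\ge0$ can be financed from the initial wealth $x$ if $\mathbb E[\xi X]\le x$.

We assume that the distribution function of $\xi$ is continuous and strictly increasing on $[0,\infty)$. This holds in a Black–Scholes market with a nonzero risk premium. Define $\zeta$ and $\Xi$ by
$$\mathbb P(\xi>\zeta(s))=s,\qquad \Xi(s)=\int_0^s\zeta(t)\,dt .$$
Then $\zeta$ decreases continuously from $\infty$ to $0$ on $(0,1)$. The number $\Xi(s)$ is the price of one unit paid in the worst states of total probability $s$.

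### 2.2 The company and the risk constraints

The company owes $D>0$ and maximizes $\mathbb E[u(X)]$, where $u(y)=U((y-D)^+)$. We call $U$ *admissible* if:

- it is continuous, strictly increasing and strictly concave on $[0,\infty)$, with $U(0)=0$;
- it is $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$;
- $\mathbb E[U(I(\lambda\xi))]<\infty$ for all $\lambda>0$, where $I=(U')^{-1}$.

We assume this throughout. Since $zI(z)\le U(I(z))$, also $\mathbb E[\xi I(\lambda\xi)]<\infty$.

The *tangent point* $\widehat D>D$ is the unique maximizer of $u(y)/y$. This ratio vanishes on $(0,D]$ and increases strictly on $[D,\widehat D]$. We denote its maximum by $\widehat m=u'(\widehat D)$.

Let $q$ be the right-continuous quantile function of $X$. Fix $\alpha\in(0,1)$ and a required level $c\in(0,\widehat D)$. The company maximizes its expected utility under the budget constraint and one of the following.

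**Problem VaR$(l,p)$:** $\quad\mathbb P(X<l)\le p$.

**Problem AVaR:** $\quad\frac1\alpha\int_0^\alpha q(s)\,ds\ge c$.

**Problem Spectral:** $\quad\int_0^1q(\alpha t)\phi(t)\,dt\ge c$.

Here the spectrum $\phi\ge0$ is bounded and nonincreasing, with integral one. AVaR corresponds to $\phi\equiv1$. We call the case $c=D$ the *solvency test*, since it requires a nonnegative tail average of assets minus debt.

Among all random variables with quantile function $q$, the unique cheapest is $q(\zeta^{-1}(\xi))$. This is the Hardy–Littlewood inequality; see [9]. Every optimal wealth therefore has this form. We identify it with $q$ and write
$$\mathcal U(q)=\int_0^1u(q)\,ds,\qquad \mathcal C(q)=\int_0^1\zeta q\,ds$$
for its utility and its cost.

## 3 Review of the existing solutions

For a floor $l\ge0$, put
$$m(l)=\sup_{y>l}\frac{u(y)-u(l)}{y-l},\qquad 
\chi_l(z)=\begin{cases}D+I(z),&z<m(l),\\ l,&z\ge m(l).\end{cases}$$
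On $[0,D)$, the function $m$ increases strictly and continuously from $\widehat m$ to $m(D)=\infty$. For $l>D$ we have $m(l)=u'(l)$.

The point $\chi_l(z)$ maximizes $u(y)-zy$ over $y\ge l$, uniquely if $z\neq m(l)$. It is nonincreasing in $z$ and nondecreasing in $l$. Pointwise maximization gives the known solution [5, 13].

**Proposition 1.** *Let $l\ge0$ and $0\le p<1$. If $x>l(1-\Xi(p))$, the unique solution of Problem VaR$(l,p)$ is*
$$q=\chi_0(\lambda\zeta)\mathbf 1_{(0,p)}+\chi_l(\lambda\zeta)\mathbf 1_{[p,1)},$$
*where $\lambda>0$ is determined by $\mathcal C(q)=x$. If $x=l(1-\Xi(p))$, only $l\mathbf 1_{[p,1)}$ is feasible.*

The case $l=0$ gives the unconstrained *benchmark* wealth. The case $p=0$ is *portfolio insurance* with floor $l$, whose value we denote by $\Pi(l,x)$. Both $\Pi$ and the multiplier $\lambda$ are continuous for $x>l$. For $l\ne D$, the envelope theorem gives the continuous derivatives
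$$\partial_x\Pi=\lambda,\qquad \partial_l\Pi=-\lambda K(l,x),\qquad 
K(l,x)=\mathbb E\Big[\Big(\xi-\frac{u'(l)}\lambda\Big)\mathbf 1_{\lambda\xi\ge m(l)}\Big]\in(0,1).\tag{1}$$
Thus $K$ is the marginal cost of the floor. For $l<D$, it is the risk-neutral default probability under portfolio insurance.

## 4 The VaR constraint equivalent to an AVaR constraint

For $l\ge c$ and $0<p\le\alpha$, define
$$\pi(l)=\alpha\Big(1-\frac cl\Big),\qquad b(l)=l\big(1-\Xi(\pi(l))\big),\qquad A(p)=\int_p^\alpha\big(\zeta(p)-\zeta(s)\big)ds .$$
The digital payoff $l\mathbf 1_{[\pi(l),1)}$ meets the AVaR constraint with equality and costs $b(l)$. The function $A$ decreases strictly from $\infty$ to $0$, and
$$b'(l)=1-\Xi(\alpha)-A(\pi(l)).$$
Hence $b$ is strictly convex and has a unique minimizer $L_0>c$. Put
$$p_0=\pi(L_0),\qquad x_{\min}=b(L_0).$$
By Lemma A.2, $x_{\min}$ is the least feasible initial wealth.

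The level $p_0$ solves $(\alpha-p_0)\zeta(p_0)=1-\Xi(p_0)$, so it depends only on $\alpha$ and the market. Since $p_0\zeta(p_0)\le\Xi(\alpha)$, we have $p_0/\alpha\to0$ and $L_0\to c$ as $\alpha\to0$. **In this section we assume $L_0<\widehat D$**, which therefore holds for all small $\alpha$.

Let $\widehat p=\pi(\widehat D)$. Define $\widehat\xi\in(0,\zeta(\alpha))$ and $\widehat x$ by
$$\int_\alpha^1(\zeta-\widehat\xi)^+ds=A(\widehat p),\qquad 
\widehat x=\int_{\widehat p}^1\zeta\,\chi_{\widehat D}\big(\widehat m\zeta/\widehat\xi\big)\,ds.\tag{2}$$
Finally, let $\bar x$ be the least initial wealth at which the benchmark satisfies the AVaR constraint.

**Proposition 2.** *We have $x_{\min}<\widehat x<\bar x$, and Problem AVaR has a solution for every $x\ge x_{\min}$.*

*i) If $x_{\min}<x\le\widehat x$, every solution has the form*
$$X=\chi_L(\lambda\xi)\mathbf 1_{\xi\le\zeta(p)},\qquad p=\pi(L),\qquad L\in(L_0,\widehat D]\setminus\{D\},$$
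*and solves Problem VaR$(L,p)$. Moreover, $s_1:=\mathbb P(\lambda\xi\ge m(L))>\alpha$ and*
$$(\alpha-p)\Big(\lambda\zeta(p)-\frac{u(L)}L\Big)=\int_p^{s_1}\big(\lambda\zeta(s)-u'(L)\big)ds.\tag{3}$$

*ii) If $\widehat x<x<\bar x$, no solution of Problem AVaR solves a VaR problem, whatever its threshold and level.*

In case i), $L$ is the implicit threshold $L^*$ of [5]. We call $p=\mathbb P(X=0)$ the *equivalent level*.

**Remark 1.**

i) The AVaR constraint acts as a menu of VaR constraints $(l,\pi(l))$, from which the company selects one. Equation (3) balances the gain from abandoning more states against the cost of a higher floor in the remaining ones.

ii) The value $L^*=D$, used in one of the illustrations in [5], is never selected.

**Proposition 3.** *Consider initial wealths in $(x_{\min},\widehat x]$.*

*i) If $x<x'$, any corresponding solutions satisfy $L<L'$ and $p<p'$. Moreover, $p\to p_0$ as $x\downarrow x_{\min}$, and $p=\widehat p$ at $\widehat x$.*

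*ii) Suppose $L_0\ge D$, which holds whenever $c\ge D$. Then the solution is unique, and it is determined by the budget equation and the conditions in Proposition 2 i). The map $x\mapsto p$ is a continuous bijection onto $(p_0,\widehat p]$, and $p=\mathbb P(X<D)$.*

*iii) Suppose $L_0<D$. Then there is $x^*\in(x_{\min},\widehat x)$ with the following properties. For $x<x^*$, every solution satisfies*
$$L<D,\qquad \mathbb P(X<D)>\alpha,\qquad (\alpha-p)\zeta(p)=\mathbb Q(0<X<D).$$
*For $x>x^*$, the solution is unique, $L>D$ and $\mathbb P(X<D)=p<\alpha$. At $x^*$ there are solutions of both kinds.*

**Remark 2.**

i) For $c\ge D$, the debt holders receive $D\mathbf 1_{\xi\le\zeta(p)}$. An injection of equity within $(x_{\min},\widehat x]$ therefore makes them strictly worse off. Koch-Medina and Munari [10] observed that AVaR lets surplus in some tail states offset default in others. By Proposition 3, an optimizing company makes more use of this as it becomes richer.

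ii) At $x^*$, one AVaR constraint is equivalent to two different VaR constraints. The levels strictly between the least and the greatest equivalent level at $x^*$ are not selected at any other initial wealth.

A regulator does not know $U$. The next result describes what can be said about $p$ without it.

**Proposition 4.** *Let $c\ge D$ and $x>x_{\min}$. Let $p_1$ be the unique root in $(p_0,\alpha)$ of*
$$x(\alpha-p)=\alpha c\,(1-\Xi(p)).$$

*i) As $U$ ranges over the admissible utility functions to which Proposition 2 i) applies, the equivalent level takes exactly the values in $(p_0,p_1)$.*

*ii) For $c=D$, all these companies satisfy*
$$\frac\alpha p>\frac{x}{\mathbb E[\xi(X-D)^+]}=\frac{\text{value of assets}}{\text{value of equity}},$$
*and the ratio of the two sides can be arbitrarily close to one.*

For instance, suppose equity is worth 5% of the assets. A solvency test with AVaR at 97.5% then corresponds to VaR at more than 99.875%.

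**Numerical illustration.** We use the Black–Scholes parameters of [5], so that $\log\xi$ has standard deviation $0.25$. Let $U(y)=2\sqrt y$, $D=100$ and $\alpha=1\%$, so that $\widehat D=200$. Equation (3) and the budget equation give the following rounded values.

| $c$ | $x$ | $L$ | $p$ | $\alpha/p$ | $\mathbb P(X<D)$ |
|---|---|---|---|---|---|
| 100 | 109.2 | 105 | 0.048% | 21 | 0.048% |
| 100 | 151 | 125 | 0.2% | 5 | 0.2% |
| 100 | 386 $(=\widehat x)$ | 200 | 0.5% | 2 | 0.5% |
| 90 | 109.2 | 90.0 | about $10^{-43}$ | about $10^{41}$ | 23% |

For $c=100$, the constraint binds without being equivalent to VaR for $x$ between about 386 and 459. The first and last rows describe the same company, and the next section explains why they differ so much.

## 5 Equivalence at high confidence levels

We now fix $x>c$ and let $\alpha\to0$. All limits hold for every choice of optimal wealth.

**Proposition 5.** *Let $c\neq D$. If $c>D$ and $\phi\not\equiv1$, assume also that $\mathbb E[\xi^2]<\infty$ and that $U$ is $C^2$ on $(0,\infty)$. Then, for all sufficiently small $\alpha$, every solution of Problem Spectral solves a Problem VaR$(L,p)$ with $p=\mathbb P(X=0)>0$. Moreover,*
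$$L\to c,\qquad \frac p\alpha\to0,\qquad \alpha\,\zeta(p)\to\phi(0+)\,K(c,x).$$

**Remark 3.**

i) The equivalence is exact for small positive $\alpha$. To leading order, the spectrum affects the boundary $\zeta(p)$ of the set of zero wealth only through $\phi(0+)$.

ii) In a Black–Scholes market where $\log\xi$ has variance $\kappa^2$, we obtain
$$\log(1/p)\sim\frac{(\log\alpha)^2}{2\kappa^2}.$$
Thus $p$ is smaller than every power of $\alpha$. If $\zeta$ is regularly varying at zero with index $-\beta\in(-1,0)$, then $p=\alpha^{1/\beta+o(1)}$.

iii) Armstrong and Brigo [1] show that very high state prices make AVaR ineffective when losses are unbounded. With nonnegative wealth, the company abandons only the states priced above a constant multiple of $1/\alpha$.

Under the solvency test, the marginal cost of the floor vanishes in the limit, and the rate changes.

**Proposition 6.** *Consider Problem AVaR with $c=D$. For all small $\alpha$, Proposition 2 i) applies, and $p/\alpha\to0$. Suppose further that $U(y)=y^{1-\gamma}/(1-\gamma)$ with $0<\gamma<1$.*

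*i) In a Black–Scholes market,*
$$\frac p\alpha\sim\frac{x-D}{D}\cdot\frac{\zeta(\alpha)^{-1/\gamma}}{\mathbb E[\xi^{1-1/\gamma}]}.$$

*ii) If $\zeta$ is regularly varying at zero with index $-\beta\in(-1,0)$, then*
$$\frac{\log p}{\log\alpha}\to1+\frac{\beta(1-\beta)}{\beta^2+\gamma(1-\beta)}.$$

**Remark 4.** The right-hand side in i) is the $\alpha$-quantile of the surplus-to-debt ratio that the company would choose if it were not allowed to default. Thus $\alpha/p$ is asymptotically the leverage in the regulatory stress scenario.

## 6 Conclusion

For a surplus-driven company, a binding AVaR constraint is equivalent to a VaR constraint exactly up to an explicit initial wealth. The equivalent level is chosen by the company and increases with its capital. Under the solvency test it is below $\alpha$ divided by the leverage, and away from that test it can be smaller by many orders of magnitude. No fixed conversion factor between the two confidence levels therefore preserves the company's behavior.

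For $c\ne D$, the equivalence at high confidence extends to bounded spectral risk measures. We have not determined which spectra have this property when $c=D$.

## Appendix A: Reduction to the choice of a threshold

We call a wealth *compliant* if it satisfies the risk constraint. Its *tail* is the restriction of $q$ to $(0,\alpha)$.

**Lemma A.1.** *Problem Spectral has a solution whenever it is feasible. If $w$ is its value, every compliant wealth with utility at least $w$ costs at least $x$.*

*Proof.* A maximizing sequence satisfies $q_n(s)\le x/(1-\Xi(s))$. By Helly's theorem, a subsequence converges almost everywhere. The limit is compliant by bounded convergence and affordable by Fatou's lemma. For every Borel set $B$ and every $\lambda>0$,
$$\int_Bu(q_n)\,ds\le\int_BU(I(\lambda\zeta))\,ds+\lambda x.$$
Hence $(u(q_n))$ is uniformly integrable, and the limit is optimal.

Unused capital can be spent on a payment larger than $D$ on a small event. This preserves compliance and strictly increases utility, which proves the second claim. ∎

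In the rest of Appendices A and B we consider Problem AVaR with $L_0<\widehat D$.

**Lemma A.2.** *i) A compliant $q$ with $q(\alpha)=l$ costs at least $b(l)$, with equality only for $q=l\mathbf 1_{[\pi(l),1)}$.*

*ii) If $q$ is optimal and $L=q(\alpha)\le\widehat D$, its tail is $L\mathbf 1_{[\pi(L),\alpha)}$.*

*Proof.* i) Compliance gives $l\ge c$, and the case $l=c$ is immediate. Otherwise let $p=\pi(l)>0$. On $(0,\alpha)$ we have
$$(\zeta-\zeta(p))\,(q-l\mathbf 1_{[p,\alpha)})\ge0,$$
and the second factor has nonnegative integral. So the tail costs at least as much as $l\mathbf 1_{[p,\alpha)}$, with equality only if they agree. On $[\alpha,1)$ we have $q\ge l$.

ii) A compliant benchmark has its $\alpha$-quantile above $\widehat D$. Hence the optimal wealth $X$ differs from the benchmark $X^B$ and has smaller utility. By Lyapunov's convexity theorem, for each $t\in(0,1)$ there is an event $B$ with
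$$\mathbb P(B)=t,\qquad \mathbb E[\xi(X^B-X)\mathbf 1_B]=0,\qquad \mathbb E[(u(X^B)-u(X))\mathbf 1_B]>0 .$$
Replacing $X$ by $X^B$ on $B$ gives a quantile function that is at least $q(s-t)$ for $s>t$. If the constraint were slack, this better wealth would be compliant for small $t$. Thus $\int_0^\alpha q\,ds=\alpha c$.

Since $u(y)\le yu(L)/L$ on $[0,L]$, replacing the tail by $L\mathbf 1_{[\pi(L),\alpha)}$ does not lower the utility. It strictly lowers the cost unless the tails agree. Lemma A.1 completes the proof. ∎

**The cost function.** For $l\ge c$, let $\mathcal Q_l$ be the set of quantile functions with tail $l\mathbf 1_{[\pi(l),\alpha)}$. All of them are compliant. For $\theta\ge0$, the unique maximizer of $\theta\,\mathcal U-\mathcal C$ on $\mathcal Q_l$ is
$$q_{l,\theta}=l\mathbf 1_{[\pi(l),\alpha)}+\chi_l(\zeta/\theta)\mathbf 1_{[\alpha,1)},$$
where $\chi_l(\infty)=l$. The maximum and the corresponding utility are
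$$\Gamma(l,\theta)=\theta\alpha c\,\frac{u(l)}l-l\int_{\pi(l)}^\alpha\zeta\,ds+\int_\alpha^1\max_{y\ge l}\big(\theta u(y)-\zeta y\big)ds,\tag{4}$$
$$v(l,\theta)=\alpha c\,\frac{u(l)}l+\int_\alpha^1u\big(\chi_l(\zeta/\theta)\big)ds.\tag{5}$$
By dominated convergence, $v$ and $\mathcal C(q_{l,\theta})$ are jointly continuous. Both increase strictly in $\theta$, and the cost runs from $b(l)$ to $\infty$. Also, $v$ is nondecreasing in $l$ on $[c,\widehat D]$.

Let $e(l,w)$ be the least cost of a wealth in $\mathcal Q_l$ with utility at least $w$. Put $\theta(l,w)=\inf\{\theta\ge0:v(l,\theta)\ge w\}$. Then
$$e(l,w)=\sup_{\theta\ge0}\{\theta w-\Gamma(l,\theta)\}.\tag{6}$$
Indeed, "$\ge$" follows from the definition of $\Gamma$, and $q_{l,\theta(l,w)}$ gives equality. If $\theta(l,w)=\infty$, both sides are infinite.

The functions $\theta(l,w)$ and $e(l,w)$ are continuous with values in $[0,\infty]$. Where they are finite, the envelope theorem gives
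$$\partial_we=\theta(l,w),\qquad \partial_le=-\psi(l,\theta(l,w)).\tag{7}$$
The second formula holds for $l>c$, $l\ne D$, with $\psi=\partial_l\Gamma$ given by
$$\psi(l,\theta)=A(\pi(l))+\theta(\alpha-\pi(l))\Big(u'(l)-\frac{u(l)}l\Big)-\int_\alpha^1\big(\zeta-\theta u'(l)\big)\mathbf 1_{\zeta\ge\theta m(l)}\,ds .$$
Note that $\psi(l,0)=-b'(l)$.

For $l\le\widehat D$, the middle term is nonnegative and nondecreasing in $\theta$. The integral decreases strictly in $\theta$ until $\theta m(l)=\zeta(\alpha)$, and vanishes afterwards. Consequently,
$$\psi(l,\cdot)\text{ increases strictly while }\theta m(l)\le\zeta(\alpha),\text{ and is positive when }\theta m(l)\ge\zeta(\alpha).\tag{8}$$
In particular, $\psi(l,\cdot)$ has at most one zero.

**Lemma A.3.** *Let $q$ be optimal for $x>x_{\min}$, with $L=q(\alpha)\le\widehat D$. Then $L>L_0$, $L\ne D$ and $q=q_{L,\theta}$, where $\psi(L,\theta)=0$ and $0<\theta m(L)<\zeta(\alpha)$.*

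*Proof.* The value $w$ is positive because $x>x_{\min}$. By Lemmas A.1 and A.2,
$$e(L,w)=x\le e(l,w)\quad\text{for all }l\ge c,\tag{9}$$
and $q=q_{L,\theta}$ with $\theta=\theta(L,w)$.

As $l\downarrow c$, we have $\psi\ge A(\pi(l))-1\to\infty$. Hence $L\ne c$ by (7) and (9).

Suppose $L=D$. Then $\theta>0$, since $v(D,0)=0$. Because $m(l)\to\infty$ as $l\to D$, (7) and (8) show that $e(\cdot,w)$ decreases strictly just to the right of $D$. This contradicts (9).

Thus $e(\cdot,w)$ is differentiable at $L$, and $\psi(L,\theta)=0$. If $\theta=0$, then $L=L_0$ and $x=x_{\min}$, which is excluded. So (8) gives $0<\theta m(L)<\zeta(\alpha)$ and $b'(L)=-\psi(L,0)>0$. ∎

**Lemma A.4.** *Let $q$ be compliant with finite cost, $L=q(\alpha)\ne\widehat D$ and $\theta>0$. Suppose that $\theta\widehat m\le\zeta(\widehat p)$, or that $q$ meets the constraint with equality. Then*
$$\theta\,\mathcal U(q)-\mathcal C(q)<\Gamma(\widehat D,\theta)+(L-\widehat D)\,\psi(\widehat D,\theta).$$

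*Proof.* Put $\mu=\zeta(\widehat p)-\theta\widehat m$. From $u(y)\le\widehat my$ we get
$$\int_0^\alpha(\theta u(q)-\zeta q)\,ds\le\int_0^\alpha(\zeta(\widehat p)-\zeta)q\,ds-\mu\int_0^\alpha q\,ds\le LA(\widehat p)-\mu\alpha c .$$
For $q_{\widehat D,\theta}$, with $L$ replaced by $\widehat D$, both steps are equalities. For $q$, equality would require both $q\in\{0,\widehat D\}$ and $q=L$ on $(\widehat p,\alpha)$, which is impossible.

Let $u^c$ be the concave envelope of $u$. It agrees with $u$ on $[\widehat D,\infty)$. The function $l\mapsto\max_{y\ge l}(\theta u^c(y)-\zeta y)$ is concave, with derivative $-(\zeta-\theta\widehat m)^+$ at $\widehat D$. On $[\alpha,1)$ we therefore have
$$\theta u(q)-\zeta q\le\max_{y\ge\widehat D}(\theta u(y)-\zeta y)-(L-\widehat D)(\zeta-\theta\widehat m)^+ .$$
Integrate, add the two estimates, and use $\psi(\widehat D,\theta)=A(\widehat p)-\int_\alpha^1(\zeta-\theta\widehat m)^+ds$. ∎

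## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 2

Existence follows from Lemma A.1. By (2), $\widehat\theta=\widehat\xi/\widehat m$ is the zero of $\psi(\widehat D,\cdot)$, and
$$\widehat x=\mathcal C(q_{\widehat D,\widehat\theta})>b(\widehat D)>x_{\min}.$$
Let $q$ be optimal, with $L=q(\alpha)$. If $x>b(\widehat D)$, define $\theta_x>0$ by $\mathcal C(q_{\widehat D,\theta_x})=x$.

**Step 1: $x_{\min}<x\le\widehat x$.** Suppose $L>\widehat D$. Then $x\ge b(L)>b(\widehat D)$ and $\theta_x\le\widehat\theta$. Hence $\psi(\widehat D,\theta_x)\le0$ and $\theta_x\widehat m<\zeta(\widehat p)$. By Lemma A.4, $q_{\widehat D,\theta_x}$ is strictly better than $q$, a contradiction.

So Lemma A.3 applies. With $\lambda=1/\theta$, it gives the stated form of $X$ and $s_1>\alpha$. The equation $\psi(L,\theta)=0$ is (3). Every wealth satisfying the constraint VaR$(L,\pi(L))$ is compliant, and $X$ is such a wealth. Hence $X$ solves that VaR problem, which proves i).

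**Step 2: $x\ge\widehat x$.** Now $\psi(\widehat D,\theta_x)\ge0$. If $L<\widehat D$, the constraint binds by Lemma A.2, and Lemma A.4 again gives a contradiction. If $L=\widehat D$, Lemma A.3 forces $q=q_{\widehat D,\widehat\theta}$ and $x=\widehat x$.

Thus $q_{\widehat D,\widehat\theta}$ is the only solution at $\widehat x$, and $L>\widehat D$ whenever $x>\widehat x$. In particular, the benchmark is not compliant at $\widehat x$. Its tail average is continuous, nondecreasing and unbounded in $x$, so $\widehat x<\bar x<\infty$.

**Step 3: $\widehat x<x<\bar x$.** We first show that $x>b(L)$. Otherwise $q=q_{L,0}$ by Lemma A.2. Then (7) gives $\partial_le(L,\mathcal U(q))=b'(L)>0$, contradicting Lemma A.1.

The constraint $\mathbb E[(L-Y)^+]\le\alpha(L-c)$ implies that $Y$ is compliant, and the optimal wealth $X$ satisfies it. So $X$ is also optimal under this constraint and the budget constraint. Both hold strictly for $L\mathbf 1_{[p',1)}$ with $p'$ slightly below $\pi(L)$.

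By Lyapunov's theorem, the triples $(\mathbb E[u(Y)],\mathbb E[\xi Y],\mathbb E[(L-Y)^+])$, for $Y\ge0$ of finite cost, form a convex set. Separation yields $\lambda,\mu\ge0$ such that $X$ almost surely maximizes
$$u(y)-\lambda\xi y-\mu(L-y)^+\quad\text{over }y\ge0.$$
Here $\lambda>0$ because $u$ has no maximum, and $\mu>0$ because $X$ is not the benchmark. Bounding $(L-y)^+$ below by $0$ and by $L-y$, respectively, we find
$$X=D+I(\lambda\xi)\ \text{ if }\lambda\xi<m(L),\qquad X=D+I(\lambda\xi-\mu)\ \text{ if }m(L)<\lambda\xi-\mu<\widehat m .$$
Both events have positive probability, because $L>\widehat D$. By Proposition 1, a VaR solution equals $D+I(\lambda'\xi)$, with a single $\lambda'$, wherever it is not locally constant. This would force $\lambda'=\lambda$ and $\mu=0$, which proves ii). ∎

### B.2 Proof of Proposition 3

**Step 1: Monotonicity.** Let $w<w'$ be the values at $x<x'$. If $L=L'$, Lemma A.3 and (8) give the same wealth at both budgets, which is impossible.

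Suppose $L'<L$. Since $v$ is nondecreasing in $l$, we have $\theta(L,\cdot)\le\theta(L',\cdot)<\infty$ on $[w,w']$. The first inequality is strict at $w$, because $v(L',\theta)<v(L,\theta)$ for $\theta=\theta(L,w)$:

- If $L>D$, the first term of (5) is strictly smaller for $L'$.
- If $L<D$, the states with $\theta m(L')<\zeta<\theta m(L)$ lie in $(\alpha,1)$ by Lemma A.3. They contribute to $v(L,\theta)$ but not to $v(L',\theta)$.

Integrating $\partial_we=\theta$ and using (9) at both budgets, we obtain the contradiction
$$x'-x\le e(L,w')-e(L,w)<e(L',w')-e(L',w)\le x'-x .$$
Hence $L<L'$ and $p<p'$. As $x\downarrow x_{\min}$, the bound $b(L)\le x$ gives $L\to L_0$. The solution at $\widehat x$ was found in B.1.

**Step 2: Limits of optimal thresholds are optimal.** Let $x_n\to x\in(x_{\min},\widehat x]$, with optimal thresholds $L_n\to L$. Along a subsequence, the values converge to some $w$, and (9) holds in the limit. Thus utility $w$ is attainable in $\mathcal Q_L$ at cost $x$. If $w$ were below the value at $x$, an optimal threshold $\widetilde L$ at $x$ would satisfy $e(\widetilde L,w)<x$, because its multiplier $\theta$ is positive. This contradicts (9).

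**Step 3: Convexity above the debt.** On $[\max(c,D),\widehat D]$, each term of (4) is concave in $l$:

- The derivative of $u(l)/l$ is $(lu'(l)-u(l))/l^2$, whose numerator is nonnegative and decreasing.
- The second term has the strictly decreasing derivative $A(\pi(l))$.
- The third term is an integral of partial maxima of concave functions.

By (6), $e(\cdot,w)$ is strictly convex on this interval wherever it is finite. Hence at most one solution has $L>D$.

If $L_0\ge D$, every solution has $L>D$, so it is unique. Steps 1 and 2 then give the continuous bijection. Now take any $q_{L,\theta}$ of cost $x$ that satisfies the conditions of Proposition 2 i), and let $w$ be its utility. By (7) and convexity, $L$ minimizes $e(\cdot,w)$ on the interval. The argument in Step 2 shows that $w$ is the value at $x$. This proves ii).

**Step 4: The jump.** Let $L_0<D$. Consider the set of budgets with an optimal $L<D$, and the set of budgets with an optimal $L>D$. By Step 1 both are nonempty. Since $D$ is never optimal, they cover $(x_{\min},\widehat x]$, and by Step 2 they are relatively closed. Hence they meet at some $x^*$. We have $x^*<\widehat x$, because the solution at $\widehat x$ is unique.

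Step 1 gives $L<D$ below $x^*$ and $L>D$ above it. For $L<D$, we have $\mathbb P(X<D)=s_1$ and $u(L)=u'(L)=0$, so (3) becomes the stated identity. ∎

### B.3 Proof of Proposition 4

The equation for $p_1$ says that $b(L_1)=x$, where $p_1=\pi(L_1)$ and $L_1>L_0$. It has a unique solution because $b$ increases strictly to infinity on $[L_0,\infty)$. By Lemma A.3, an optimal threshold satisfies $L>L_0$ and $b(L)<x$. Hence $p_0<p<p_1$.

Conversely, fix $L\in(L_0,L_1)$, so that $L>D$. Let $a\in(0,\zeta(\alpha))$ solve $\int_\alpha^1(\zeta-a)^+ds=A(\pi(L))$. For $t>0$, define a continuous $U$ by
$$U(y)=aL\Big(\frac y{L-D}\Big)^{(L-D)/L}\ \text{ for }y\le L-D,\qquad U'(y)=ae^{-(y-L+D)/t}\ \text{ for }y\ge L-D .$$
This function is bounded and admissible. It satisfies $u(L)/L=u'(L)=a$, so $\widehat D=L$ and $\widehat m=\widehat\xi=a$. By (2),
$$\widehat x=b(L)+t\,\mathbb E[\xi\log^+(a/\xi)] .$$
Choose $t$ such that $\widehat x=x$. The equivalent level is then $\pi(L)$, which proves i).

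For $c=D$, we have $\mathbb E[\xi(X-D)^+]=x-D(1-\Xi(p))$. The inequality in ii) is therefore a rearrangement of $b(L)<x$. It becomes an equality as $p\uparrow p_1$. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Proposition 5

Write $K=K(c,x)$ and $\phi_0=\phi(0+)$. Constants $C$ do not depend on $\alpha$. Put $g(s)=\int_0^{s/\alpha}\phi(t)\,dt$, so that
$$s/\alpha\le g(s)\le\phi_0s/\alpha\qquad(0\le s\le\alpha).$$
We represent a tail by the measure $n$ on $[0,\alpha)$ with $q(s)=n([0,s])$. In this proof, $L=q(\alpha-)$ is its total mass. The constraint reads $\int(1-g)\,dn\ge c$.

**Step 1: Reduction to the tail.** Raising the tail to the constant $L$ costs $\int\Xi\,dn$ and produces a wealth with floor $L$. Hence every affordable $q$ satisfies
$$\mathcal U(q)\le J(n):=\Pi\Big(L,\,x+\int\Xi\,dn\Big)-T(n),\qquad T(n)=\int_0^\alpha\big(u(L)-u(q)\big)ds\ge0 .$$
Let $q$ be optimal. Portfolio insurance with floor $c$ is compliant, so $\mathcal U(q)\ge\Pi(c,x)$. Also,
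$$c\le L\le\frac x{1-\Xi(\alpha)},\qquad \int\Xi\,dn\le L\,\Xi(\alpha)\to0 .$$
Since $\Pi$ is continuous and strictly decreasing in the floor, $L\to c$.

For floors near $c\ne D$, budgets near $x$ and small $\alpha$, the portfolio insurance solution equals its floor on $(0,\alpha)$. Replacing its tail shows that $J(n')$ is attainable for every compliant tail $n'$ with mass near $c$. Thus the optimal tail $n$ maximizes $J$ among these tails. By uniqueness in Proposition 1, $q$ agrees on $[\alpha,1)$ with a portfolio insurance solution with floor $L$.

Put $c'=\int(1-g)\,dn\in[c,L]$.

**Step 2: The support of $n$.** Let $s>0$ and $B=[s,\alpha)$, with $n(B)>0$. Put $G=\int_Bg\,dn$ and, for small $\varepsilon>0$,
$$n_\varepsilon=n-\varepsilon\,n|_B+\varepsilon\,(n(B)-G)\,\delta_0 .$$
This leaves $c'$ unchanged and lowers the mass by $\varepsilon G$. The new tail is at least $q$ on $(0,s)$, and equals $q+\varepsilon(L-G-q)$ on $B$. So the tail falls by at most $\varepsilon G$, and only where it stays above $L-G\ge c$. Since $u$ is Lipschitz near $c$,
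$$T(n_\varepsilon)\le T(n)+C\alpha\varepsilon G.$$
Using $J(n_\varepsilon)\le J(n)$ and (1), and letting $\varepsilon\downarrow0$, we obtain for small $\alpha$
$$\int_B\Xi\,dn\ge\frac K2\,G\ge\frac K{2\alpha}\int_Bt\,n(dt).$$
As $\Xi(t)/t$ decreases, it follows that $\Xi(s)/s\ge K/(2\alpha)$. The right endpoint $\bar s$ of the support of $n$ therefore satisfies
$$\bar s\le2\alpha\,\Xi(\bar s)/K=o(\alpha).\tag{10}$$
If $\mathbb E[\xi^2]<\infty$, the Cauchy–Schwarz inequality gives $\Xi(\bar s)^2\le\bar s\int_0^\alpha\zeta^2ds$. Then (10) improves to
$$\bar s=o(\alpha^2).\tag{11}$$

**Step 3: $n$ has a single atom.** For AVaR, replace the tail by a single step of height $L$ with the same integral, as in Lemma A.2. This lowers the cost without lowering the utility, unless the tail is already a single step.

For a general spectrum, put
$$l(s)=\frac{c'}{1-g(s)},\qquad n_s=l(s)\delta_s,\qquad \nu(ds)=\frac{n(ds)}{l(s)} .$$
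Then $\nu$ is a probability measure on $[0,\bar s]$ and $n=\int n_s\,\nu(ds)$. Each $n_s$ is compliant. By (10), $l(s)\to c$ uniformly on $[0,\bar s]$, and $l$ is strictly increasing there. We show that $\nu$ is a point mass.

*Case 1: $c<D$.* By Step 1, $q=L$ on $[\alpha,s_1)$ and $q=D+I(\lambda\zeta)$ afterwards, for some $\lambda$ and $s_1$. Define $q_s$ by replacing $q$ on $(0,s_1)$ with $l(s)\mathbf 1_{[s,s_1)}$.

Since $l(s)<D$, all $q_s$ have the same utility as $q$. Their costs have $\nu$-average $x$, and none is below $x$ by Lemma A.1. Hence $q_s$ is optimal for $\nu$-almost every $s$. Step 1, applied to $q_s$, gives $m(l(s))=\lambda\zeta(s_1)$. Since $m\circ l$ is strictly increasing, $\nu$ is a point mass.

*Case 2: $c>D$.* Put $\Delta=\iint|s-t|\,\nu(ds)\nu(dt)$ and $a_s=(l(s),\,x+l(s)\Xi(s))$. The $\nu$-mean of $a_s$ is $\bar a=(L,\,x+\int\Xi\,dn)$. For $s,t\le\bar s$,
$$|l(s)-l(t)|\le C\frac{|s-t|}\alpha,\qquad (\Xi(s)-\Xi(t))^2\le|s-t|\int_0^\alpha\zeta^2 .$$
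Together with (11), this gives $\int|a_s-\bar a|^2\,d\nu\le o(1)\Delta$.

Next, there is a linear form $\Lambda$, depending on $\bar a$, such that for all $a$ near $(c,x)$,
$$\Pi(a)\ge\Pi(\bar a)+\Lambda(a-\bar a)-C|a-\bar a|^2.\tag{12}$$
To see this, let $Y$ be the portfolio insurance solution at $\bar a$. Fix $\eta>0$, independent of $\alpha$, such that $Y\ge c+1$ on $\{\xi<\eta\}$. Put $B_1=\{\xi\ge\eta\}$ and $B_2=\{\eta/2\le\xi<\eta\}$. For small $(h,k)=a-\bar a$, the wealth
$$Y+h\mathbf 1_{B_1}+\frac{k-h\,\mathbb Q(B_1)}{\mathbb Q(B_2)}\mathbf 1_{B_2}$$
is feasible at $a$. On $B_1\cup B_2$, the values of $Y$ lie in a fixed compact subset of $(D,\infty)$. Taylor's formula gives (12). Integrating (12), we get
$$\int\Pi(a_s)\,d\nu\ge\Pi(\bar a)-o(1)\Delta.\tag{13}$$

For the tail term, put $r(y)=u(y)/y$, with $r(0)=0$. Since $\int_0^\alpha(L-q)\,ds=\int s\,n(ds)$ and $T(n_s)=s\,u(l(s))$,
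$$T(n)-\int T(n_s)\,d\nu=\int_0^\alpha q\,\big(r(L)-r(q)\big)ds+\int s\,\big(r(L)-r(l(s))\big)n(ds).$$
The last integral is at most $C\bar s\Delta/\alpha=o(1)\Delta$ in absolute value.

The function $r$ is nondecreasing on $[0,\widehat D]$, and $r'(c)>0$. So there is a fixed $\delta>0$ with $r(L)-r(y)\ge\delta(L-y)$ on $[0,L]$. Moreover,
$$\int_0^\alpha q(L-q)\,ds=\tfrac12\iint|s-t|\,n(ds)n(dt)\ge\tfrac12c^2\Delta .$$
Combining these estimates with (13) gives
$$\int J(n_s)\,d\nu\ge J(n)+\big(\tfrac12\delta c^2-o(1)\big)\Delta .$$
Since $n$ maximizes $J$, we conclude that $\Delta=0$ for small $\alpha$.

**Step 4: The level.** We now have $n=L\delta_p$, with $p=o(\alpha)$ by (10). Every wealth satisfying the constraint VaR$(L,p)$ is compliant, and $q$ is such a wealth. Hence $q$ solves Problem VaR$(L,p)$.

The point $p$ is a local maximizer of $s\mapsto J(n_s)=\Pi(a_s)-s\,u(l(s))$. The right derivative at zero is $+\infty$, because $\zeta(0+)=\infty$ and $\phi$ is bounded. Thus $p>0$. By (1), the one-sided derivatives at $p$ are
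$$\lambda L\zeta(p)-u(L)-\frac{L\,\phi\big((p/\alpha)\pm\big)}{\alpha\,(1-g(p))}\Big(\lambda K(a_p)-\lambda\Xi(p)+p\,u'(L)\Big),$$
where $\lambda$ is the multiplier at $a_p$. The right derivative is nonpositive and the left derivative is nonnegative. Multiplying by $\alpha/(\lambda L)$ and letting $\alpha\to0$ gives $\alpha\zeta(p)\to\phi_0K$. ∎

### C.2 Proof of Proposition 6

Let $q$ be optimal and $L=q(\alpha)$. Raising the tail to $L$ shows that
$$\Pi(D,x)\le\Pi(L,\,x+L\,\Xi(\alpha)).$$
As in Step 1 of C.1, it follows that $L\to D$. For small $\alpha$, both $L$ and $L_0$ are below $\widehat D$, and $x>D=b(D)>x_{\min}$. By Step 2 of B.1, $x\le\widehat x$. So Proposition 2 i) applies, and $p/\alpha=1-D/L\to0$.

Now let $U$ be the power utility. The multiplier $\lambda$ is that of portfolio insurance at $(L,\,x+L\,\Xi(p))$. It converges to the multiplier $\lambda_D$ at $(D,x)$, which satisfies
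$$\lambda_D^{-1/\gamma}=\frac{x-D}{\mathbb E[\xi^{1-1/\gamma}]}.$$
Since $L-D=(\lambda\zeta(s_1))^{-1/\gamma}$, we have $s_1\to0$. Together with (3), we obtain
$$\frac p\alpha\sim\frac{(\lambda_D\zeta(s_1))^{-1/\gamma}}D,\qquad \alpha\zeta(p)\sim\int_p^{s_1}\big(\zeta(s)-\zeta(s_1)\big)ds.\tag{14}$$

**Part i).** Here $\zeta(s)=\exp(\kappa z_s-\kappa^2/2)$, where $z_s$ is the upper $s$-quantile of the standard normal law. Since $s_1>\alpha$, the first relation in (14) gives
$$\log(\alpha/p)\le\kappa z_\alpha/\gamma+O(1).$$
The normal hazard rate at $z$ is at least $z$, so $\log(\alpha/p)\ge z_\alpha(z_p-z_\alpha)$. Hence $z_p-z_\alpha=O(1)$ and $\zeta(p)=O(\zeta(\alpha))$.

Suppose that $\zeta(s_1)\le(1-\delta)\zeta(\alpha)$ along a sequence, for some $\delta>0$. The function $\zeta$ is slowly varying at zero. For each $N>1$ we therefore eventually have $\zeta(N\alpha)\ge(1-\delta/2)\zeta(\alpha)$. The integral in (14) is then at least $(N-1)\delta\alpha\zeta(\alpha)/2$. For large $N$, this contradicts $\zeta(p)=O(\zeta(\alpha))$.

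Thus $\zeta(s_1)\sim\zeta(\alpha)$, and the first relation in (14) proves i).

**Part ii).** Karamata's theorem gives $\Xi(s)\sim s\zeta(s)/(1-\beta)$. In particular, $\Xi(p)=o(\alpha\zeta(p))$. The second relation in (14) becomes
$$\alpha\zeta(p)\sim\frac\beta{1-\beta}\,s_1\zeta(s_1).$$
Put $P=\log p/\log\alpha$ and $S=\log s_1/\log\alpha\in(0,1)$. Taking logarithms in the first relation of (14) and in the last display, we find
$$P=1+\frac\beta\gamma S+o(1),\qquad 1-\beta P=(1-\beta)S+o(1).$$
Hence
$$S\to\frac{\gamma(1-\beta)}{\beta^2+\gamma(1-\beta)},\qquad P\to1+\frac{\beta(1-\beta)}{\beta^2+\gamma(1-\beta)} .\qquad∎$$
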